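# The Price of Laminar Hierarchical Clustering in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A hierarchical clustering splits a set of points recursively until only single points remain. Dasgupta's cost [Das16] measures how well it keeps similar points together. For points on a line, Herold [Her21] studies the hypothesis that some optimal clustering is *laminar*, meaning that its clusters do not overlap geometrically, and computes the best laminar clustering by dynamic programming. The same restriction is common in higher dimensions. Bisecting $k$-means, $k$-d trees and Projected Random Cut [CCNY18] all split by hyperplanes.

We determine how far this approach extends beyond the line. Table 1 shows the worst ratio between the best laminar cost and the optimal cost for $n$ points in a fixed dimension $d\ge2$. A kernel has *order* $s$ if the similarity at distance $r$ is $\Theta((1+r)^{-s})$. The bounds are tight up to constant factors, except possibly at $s=2$ and $s=2d$. The lower bounds hold regardless of running time. The upper bounds come from one randomized algorithm that never evaluates the kernel. We do not address the hypothesis for $d=1$.

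| Kernel | Price of laminarity |
|---|---|
| Gaussian, or of order $s>2d$ | $\Theta(n^{1-1/d})$ |
| order $s=2d$ | $n^{1-1/d}$ up to a polylogarithmic factor |
| order $2<s<2d$ | $\Theta(n^{1-2/s})$ |
| order $s=2$ | $O(\log n)$ |
| order $0<s<2$ | $\Theta(1)$ |

Tab. 1: Results for Dasgupta's cost. Constants depend on $d$ and on the kernel.

The closest earlier results concern particular algorithms. Moseley and Wang [MW17] give bad instances for bisecting $k$-means under the dual objective. Doshi et al. [DSC+20] prove ratio $O(n)$ for random hyperplanes under nonnegative dot-product similarities. Khanna, Padaki and Waingarten [KPW26] use the best halfspace tree as a benchmark for nearest neighbor search. Cutting few objects by a line is a classical geometric problem [AKP89]. We know of no earlier tight comparison between the best laminar tree and the best tree. Without the geometric restriction, ratio $O(\sqrt{\log n})$ is possible in polynomial time [CC17, CKMM18].

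Section 3 constructs the hard point sets. Section 4 gives the algorithm and derives Table 1.

## 2 Definitions

The input is a set $V\subset\mathbb R^d$ of $n$ points and a non-increasing *kernel* $f\colon\mathbb R_{\ge0}\to[0,1]$. We write $|xy|$ for Euclidean distance and put $w_{xy}=f(|xy|)$. The *Gaussian kernel* is $f(r)=e^{-r^2/2\sigma^2}$.

A *hierarchical clustering* (HC) is a rooted binary tree $\mathcal T$ with leaf set $V$. A *cluster* is the set of leaves below a node, and $T(x,y)$ is the smallest cluster containing $x$ and $y$. Dasgupta's cost and its dual [MW17] are

$$\mathcal F^-(\mathcal T)=\sum_{\{x,y\}}w_{xy}|T(x,y)|,\qquad \mathcal F^+(\mathcal T)=n\sum_{\{x,y\}}w_{xy}-\mathcal F^-(\mathcal T).$$

An HC is *laminar* if disjoint clusters have disjoint convex hulls. For $d=1$ this says that all clusters are intervals. Let $\mathrm{OPT}(V)$ and $\mathrm{LAM}(V)$ be the minimum of $\mathcal F^-$ over all HCs and over all laminar HCs. The *price of laminarity* is

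$$P_{d,f}(n)=\sup\left\{\frac{\mathrm{LAM}(V)}{\mathrm{OPT}(V)}: V\subset\mathbb R^d,\ |V|=n,\ \mathrm{OPT}(V)>0\right\}.$$

We measure the price in $\mathcal F^-$. For $\mathcal F^+$ and the Gaussian kernel it cannot grow with $n$, because Projected Random Cut is a laminar $1/3$-approximation in expectation [CCNY18].

Unless stated otherwise, hidden constants may depend on $d$, on $f$ and on the decay exponent $s$. We make no attempt to keep them small.

## 3 Structural properties of laminar HC

### 3.1 Optimal 2D-HC need not be laminar

**Theorem 1.** *There are six points in the plane on which no laminar HC is optimal, for $\mathcal F^-$ or for $\mathcal F^+$, under any Gaussian kernel with sufficiently small $\sigma$.*

*Proof.* The two objectives have the same optimal trees. Take the origin and the points of the unit circle at angles $0^\circ,\pm48^\circ,\pm96^\circ$. Divide all weights by the largest one. As $\sigma\to0$, they converge to those of a unit-weight path on the five outer points, with the origin isolated.

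The origin lies in the convex hull of the other points. So the root of a laminar HC cannot split off the origin alone, and it must cut a path edge. Moving the origin directly below a new root lowers the factor of this edge from 6 to 5 and raises the factor of no path edge. There are finitely many trees, so the improvement remains strict for small $\sigma$. □

### 3.2 A bundle of interlocked rows

For a large ratio we use many parallel rows of points. The rows are bent, so that a convex set holding about half of the points must cross many of them. They have gaps on many scales, through which an unrestricted HC can cut cheaply. The gaps are staggered so that a convex boundary cannot follow them.

Fix $d\ge2$ and $s>2$, and let $h$ be a large integer.

**Scales.** For $0\le t\le h$ let $k_t=\min\{t,h-t\}$.

- If $s<2d$, put $\Lambda=2^{2(d-1)/(s-2)}>2$, fix $\mu>1$ with $\Lambda/\mu>2$, and let $\lambda_t=\Lambda^t\mu^{k_t}$.
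- If $s\ge2d$, let $\lambda_t=2^t\left(2-\frac1{t+1}\right)$.

In both cases $\lambda_0=1$ and $2<\lambda_{t+1}/\lambda_t\le\Gamma$ for a constant $\Gamma$.

For an index $i\in\{0,\dots,2^h-1\}$ with binary digits $i_0,\dots,i_{h-1}$, define

$$p(i)=\sum_{t<h}i_t(\lambda_{t+1}-\lambda_t).$$

Indices that agree in the digits $t,\dots,h-1$ form a *$t$-block*. Their positions lie in an interval of length $\lambda_t$ starting at the smallest position, which we call a *$t$-interval*. Each $(t+1)$-interval contains two disjoint $t$-intervals, one at each end. Distinct $t$-intervals therefore have distance at least

$$\delta_t=\min_{t\le t'<h}(\lambda_{t'+1}-2\lambda_{t'}).$$

For $1\le t<h$ we have $\delta_t=\Omega(\lambda_t)$ if $s<2d$, and $\delta_t=2^{t+1}/((t+1)(t+2))$ otherwise.

**Rows.** There are $m=2^{h(d-1)}$ rows, indexed by $b=(b_2,\dots,b_d)\in\{0,\dots,2^h-1\}^{d-1}$. Put $\ell=\lceil\lambda_h\rceil$ and $p(b)=(p(b_2),\dots,p(b_d))\in[0,\ell]^{d-1}$.

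Let $J=2^{d-1}$, and let $c_1,\dots,c_J$ be the corners of $[-\ell,\ell]^{d-1}$. Define $\Phi\colon[-J\ell,J\ell]\to\mathbb R^{d-1}$ by $\Phi(0)=0$, $\Phi(\pm j\ell)=c_j$ and linear interpolation. Row $b$ consists of the $M=2J\ell+1$ *sites*

$$v(a,b)=(a,\ \Phi(a)+p(b)),\qquad a\in\mathbb Z,\ |a|\le J\ell .$$

The map $\Phi$ is $2\sqrt{d-1}$-Lipschitz. So consecutive sites of a row have distance at most $2\sqrt d$, and

$$\|v(a,b)-v(a',b')\|\ge\max\left\{|a-a'|,\ \frac{\|p(b)-p(b')\|}{1+2\sqrt d}\right\}.\tag{1}$$

**Gaps.** For an integer $k$ let $e=\lceil4\log_2k\rceil$ and $q=2^e$, so that $k^4\le q\le2k^4$. Both $q$ and $\Gamma^e$ are polynomially bounded in $k$. Hence we can fix an integer $\kappa>672J$ such that all $k\ge\kappa$ satisfy

$$3e\le k\qquad\text{and}\qquad64\,q^4\,\Gamma^{3e}\,k^2\le2^k.\tag{2}$$

Assume $h\ge2\kappa$, and call $t$ *active* if $k_t\ge\kappa$. Then

$$\sum_{t\text{ active}}k_t^{-2}\le\frac2{\kappa-1}\le\frac1{336J}.\tag{3}$$

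For an active $t$, take the values $e$ and $q$ belonging to $k=k_t$. For a row $b$, let $\alpha,\beta\in\{0,\dots,q-1\}$ be the numbers formed by the digits $t,\dots,t+e-1$ and $t+e,\dots,t+2e-1$ of $b_2$. Define the set of *marks* and the *gap radius* by

$$Z_t(b)=\lambda_t\left(\frac{\alpha\beta}{q^2}+\mathbb Z\right),\qquad g_t=\frac{\lambda_t}{16q^2}.$$

By (2) and $\lambda_t\ge2^{k_t}$ we have $g_t\ge1$. Delete the site $v(a,b)$ if $a$ is within $g_t$ of $Z_t(b)$ for some active $t$. The remaining sites form the *bundle* $V_h$. Let $n=|V_h|$.

**Lemma 2.** *The bundle has the following properties.*

1. *$mM/2\le n\le mM$, and $m=\Theta\big(n^{1-\max\{1/d,\,2/s\}}\big)$.*
2. *A convex set that contains all sites of one row contains a site of every row.*

*Proof.* (1) Since $M\ge4\lambda_t$, at most $2M/\lambda_t$ marks of level $t$ affect a row. Each deletes at most $3g_t$ sites. So level $t$ deletes at most a fraction $6g_t/\lambda_t\le k_t^{-2}$ of the row, and (3) gives the bounds on $n$.

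Thus $n=\Theta(m\lambda_h)$. For $s<2d$ we have $\lambda_h=m^{2/(s-2)}$, and otherwise $\lambda_h=\Theta(m^{1/(d-1)})$. This gives the formula for $m$.

(2) The midpoint of $v(j\ell,b)$ and $v(-j\ell,b)$ is $(0,c_j+p(b))$. The convex hull of these $J$ points is $\{0\}\times(p(b)+[-\ell,\ell]^{d-1})$. It contains $v(0,b')=(0,p(b'))$ for every $b'$. □

### 3.3 The bundle has a cheap HC

**Lemma 3.** *Suppose $f(r)=O(r^{-s})$. Then $\mathrm{OPT}(V_h)=O(n)$ if $s\ne2d$, and $\mathrm{OPT}(V_h)=O(n\log^{16d+1}n)$ if $s=2d$.*

*Proof.* For active $t$, two rows whose indices lie in the same $t$-block in every coordinate have the same set $Z_t$. Call two points *$t$-equivalent* if their rows are related in this way and no mark of $Z_t$ lies between their first coordinates. A class has $O(N_t)$ points, where $N_t=2^{t(d-1)}\lambda_t$. By (1), inequivalent points have distance $\Omega(\min\{g_t,\delta_t\})$.

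Partition $V_h$ into the classes for $t=h-\kappa$. Refine successively by the classes for $t=h-\kappa-1,\dots,\kappa$, and complete this hierarchy to a binary tree in any way.

A pair first separated in step $t$ lies in one part of the preceding partition. That part has size $O(N_t)$. This also holds in the first step, because $n=O(N_{h-\kappa})$. So each point has $O(N_t)$ such partners, and each such pair has $|T(x,y)|=O(N_t)$. The final parts have constant size. Therefore

$$\mathrm{OPT}(V_h)=O(n)\cdot\Big(1+\sum_{t\text{ active}}N_t^2\min\{g_t,\delta_t\}^{-s}\Big).$$

If $s<2d$, then $\min\{g_t,\delta_t\}=\Omega(\lambda_t/k_t^8)$ and $N_t^2\lambda_t^{-s}=\mu^{-(s-2)k_t}$. The terms are $O(k_t^{8s}\mu^{-(s-2)k_t})$, and their sum is bounded.

If $s\ge2d$, then $\min\{g_t,\delta_t\}=\Omega(2^t/t^8)$, and the terms are $O(t^{8s}2^{-(s-2d)t})$. Their sum is bounded for $s>2d$ and is $O(h^{16d+1})$ for $s=2d$. □

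### 3.4 A convex boundary misses most gaps

**Lemma 4.** *Let $u$ be a concave or convex function on a convex set $D\subseteq\mathbb R^{d-1}$, with values in an interval of length $\ell$. Let $t$ be active. Call a row $b$ a* hit *if $p(b)\in D$ and $u(p(b))$ is within $2g_t$ of $Z_t(b)$. There are at most $7m/k_t^2$ hits.*

*Proof.* Write $k=k_t$, with the corresponding $e$ and $q$. Fix $b_3,\dots,b_d$, so that $u$ becomes a function on an interval $I$. It suffices to show that at most $7\cdot2^h/k^2$ values of $b_2$ give hits. We distinguish three kinds of values.

*Values near the ends of $I$.* Among the $(h-e)$-intervals that meet $I$, discard the first two and the last two. They hold at most $4\cdot2^h/q$ indices. If any intervals remain, then the second and the second-to-last lie entirely in $I$. On the range between them, the one-sided slopes of $u$ are monotone and lie between the slopes of the chords over these two intervals. Their absolute value is thus at most $\ell/\lambda_{h-e}\le2\Gamma^e$.

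*Values in bent windows.* A *window* is a $(t+2e)$-interval inside a remaining $(h-e)$-interval. Note that $t+2e\le h-e$ by (2). A window is *bent* if $u$ differs somewhere on it by more than $g_t$ from its chord over the window. Across a bent window the slope changes by at least

$$\frac{g_t}{\lambda_{t+2e}}\ge\frac1{16q^2\Gamma^{2e}}.$$

The total change of slope is at most $4\Gamma^e$, so at most $64q^2\Gamma^{3e}$ windows are bent. Each holds $2^tq^2\le2^{h-k}q^2$ indices. By (2), they hold at most $2^h/k^2$ indices together.

*Values in the other windows.* Fix such a window and the digits $0,\dots,t-1$ of $b_2$. The $q^2$ remaining choices correspond to the pairs $(\alpha,\beta)$. Their positions have the form $P(\alpha)+Q(\beta)$.

Suppose that $(\alpha,\beta)$, $(\alpha,\beta')$, $(\alpha',\beta)$ and $(\alpha',\beta')$ are all hits, with $\alpha\ne\alpha'$ and $\beta\ne\beta'$. The chord is affine, so its four values, taken with signs $+,-,-,+$, sum to zero. Each value is within $3g_t$ of a mark of its row. Hence

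$$\lambda_t\,\frac{(\alpha-\alpha')(\beta-\beta')}{q^2}$$

is within $12g_t<\lambda_t/q^2$ of a multiple of $\lambda_t$. This is impossible, because the numerator is a nonzero integer of absolute value less than $q^2$.

We finish with the counting argument of Kővári, Sós and Turán [KST54]. If $H_\alpha$ hits have first entry $\alpha$, then $\sum_\alpha\binom{H_\alpha}2\le\binom q2$. By convexity, $\sum_\alpha H_\alpha\le q+q^{3/2}\le2q^2/k^2$.

The three kinds contribute fractions at most $4/k^4$, $1/k^2$ and $2/k^2$. □

### 3.5 Every laminar HC of the bundle is expensive

**Lemma 5.** $\mathrm{LAM}(V_h)\ge f(2\sqrt d)\cdot nm/36$.

*Proof.* In a laminar HC, descend into the larger child until reaching a cluster $C$ with $n/3\le|C|\le2n/3$. Let $K$ be its convex hull. Every point outside $C$ is a cluster disjoint from $C$, so $K\cap V_h=C$.

Call a row *mixed* if it has a site in $K$ and a site outside $K$, where deleted sites count as well. At least $n/(3M)\ge m/6$ rows have a site in $K$, and at least $m/6$ have a site outside. If no row lies entirely in $K$, all rows of the first group are mixed. Otherwise all rows of the second group are mixed, by Lemma 2. So at least $m/6$ rows are mixed.

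In each mixed row choose consecutive sites $v(a,b)$ and $v(a+1,b)$ of which exactly one is in $K$. They lie in one of the $2J$ slabs $j\ell\le x_1\le(j+1)\ell$. On this slab $\Phi$ is affine, so

$$K_j=\{(x_1,y): j\ell\le x_1\le(j+1)\ell,\ (x_1,\Phi(x_1)+y)\in K\}$$

is compact and convex. For $y$ in its projection, let $u_j^+(y)$ and $u_j^-(y)$ be the largest and the smallest $x_1$ with $(x_1,y)\in K_j$. The first function is concave and the second is convex. One of them takes a value in $[a,a+1]$ at $p(b)$.

If one of the two chosen sites was deleted by level $t$, this value is within $g_t+1\le2g_t$ of $Z_t(b)$. Apply Lemma 4 to the at most $4J$ functions $u_j^\pm$ and sum over $t$. By (3), a chosen site was deleted in at most

$$4J\cdot\frac{7m}{336J}=\frac m{12}$$

rows. Hence at least $m/12$ pairs of points of $V_h$ have distance at most $2\sqrt d$ and exactly one point in $C$. Each of them has $|T(x,y)|\ge n/3$. □

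**Theorem 6.** *Let $d\ge2$ and $s>2$. Let $f$ be a kernel with $f(r)=O(r^{-s})$ and $f(r_0)>0$ for some $r_0>0$. If $s\ne2d$, then*

$$P_{d,f}(n)=\Omega\big(n^{1-\max\{1/d,\,2/s\}}\big).$$

*If $s=2d$, then $P_{d,f}(n)=\Omega(n^{1-1/d}/\log^{16d+1}n)$.*

*Proof.* Rescaling the argument of $f$ does not change $P_{d,f}$, so assume $f(2\sqrt d)>0$. Lemmas 2, 3 and 5 give the claim for $n=|V_h|$.

Every large $n$ satisfies $|V_h|\le n=O(|V_h|)$ for some $h$. Add $n-|V_h|$ points so far from $V_h$ and from each other that the new pairs have total weight at most $1/n$. Splitting them off first shows that OPT grows by at most 1. LAM does not decrease, since a laminar HC restricts to a laminar HC of $V_h$ of no larger cost. □

The proof uses only one cluster of size between $n/3$ and $2n/3$ whose hull contains no other point. The bound therefore persists if hulls may overlap, as long as none contains a point outside its cluster.

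## 4 Algorithms

### 4.1 Lifted Cut

Lifted Cut finds a small ball holding half of the cluster, places an apex above its center in an extra dimension, and cuts by a random hyperplane through the apex. Lifting and the choice of such a ball are ideas from geometric separators [MTTV97, Har11]. Bounding separation probabilities by ratios of neighbor distances follows Dasgupta and Sinha [DS15].

We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$.

Algorithm 1: LiftedCut(C)

```
   Input: set C of N points in R^d
   Output: laminar HC of C
1  if N = 1 then return the single leaf
2  for x in C do
3      ρ(x) = distance from x to its ⌊N/2⌋-th nearest other point of C
4  z = a point of C minimizing ρ;  o = (z, ρ(z))
5  repeat
6      split C into C1, C2 by a hyperplane through o
       with a uniformly random normal
7  until min{|C1|, |C2|} ≥ N/200
8  return {LiftedCut(C1), LiftedCut(C2)}
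```

The two sides of every split have disjoint convex hulls, so the output is laminar. One draw in line 6 separates $x$ and $y$ with probability $\angle xoy/\pi$.

#### 4.1.1 Runtime

**Lemma 7.** *Each draw in line 6 is accepted with probability at least $1/40$.*

*Proof.* Put $\rho=\rho(z)$. At least $N/2$ points $x$ satisfy $|xz|\le\rho$, and hence $|ox|\le\sqrt2\rho$. For each of them, at least $N/2$ points $y$ satisfy $|xy|\ge\rho(x)\ge\rho$. The apex has distance at least $\rho$ from the line through $x$ and $y$. Computing the area of the triangle in two ways gives

$$\sin\angle xoy\ge\frac{\rho\,|xy|}{\sqrt2\rho\,(\sqrt2\rho+|xy|)}\ge\frac1{2+\sqrt2}>\frac\pi{11}.$$

There are at least $N^2/8$ such unordered pairs, so $\mathbb E[|C_1||C_2|]\ge N^2/88$. The product is always at most $N^2/4$, and it is at most $N^2/200$ for a rejected draw. The acceptance probability is thus at least $4(1/88-1/200)>1/40$. □

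A call on $N$ points takes expected time $O(dN^2)$ outside the recursion, counting real arithmetic and Gaussian samples at unit cost. The squared cluster sizes at depth $i$ sum to at most $(199/200)^in^2$. The total expected time is therefore $O(dn^2)$.

#### 4.1.2 Correctness

Let $R_j(x)$ be the distance from $x$ to its $j$-th nearest other point of $V$. In this section, sums over $k$ run over the powers of two with $1\le k\le n/2$.

**Lemma 8.** *With an absolute hidden constant, the output of Lifted Cut satisfies*

$$\mathbb E|T(x,y)|=O\Big(\sum_kk\min\Big\{1,\frac{|xy|}{R_k(x)}\Big\}\Big).$$

*Proof.* Consider a call on a cluster containing $x$ and $y$, with $2k\le N<4k$. The ball of radius $|xz|+\rho(z)$ around $x$ contains at least $\lfloor N/2\rfloor+1$ points. Hence

$$\sqrt2\,|ox|\ge|xz|+\rho(z)\ge R_k(x).$$

If $|xy|<|ox|$, then $\angle xoy\le\arcsin(|xy|/|ox|)$. So in all cases one draw separates the pair with probability at most $|xy|/|ox|$. By Lemma 7, the accepted draw does so with probability at most $\min\{1,40\sqrt2\,|xy|/R_k(x)\}$. In that event $|T(x,y)|<4k$.

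Cluster sizes shrink by a factor $199/200$ or better in every step. So for each $k$, only a constant number of clusters containing $x$ have size in $[2k,4k)$. Summing over these calls proves the claim. □

We bound the optimum from below by the standard decomposition into triples (see [WW18, CCNY18]). In every triple of points, exactly two of the three pairs have the third point in their smallest common cluster. So for all nonnegative weights and every HC,

$$\mathcal F^-(\mathcal T)\ge2\sum_{\{x,y\}}w_{xy}+2\sum_{\{x,y,z\}}\min\{w_{xy},w_{xz},w_{yz}\}.\tag{4}$$

**Theorem 9.** *For $d\ge2$ and every kernel, Lifted Cut has expected cost $O(n^{1-1/d})\cdot\mathrm{OPT}(V)$. The constant depends only on $d$.*

*Proof.* On the finite set $V$, the weights are a nonnegative combination of unweighted graphs, each joining the pairs at distance at most some $r>0$. The cost is linear in the weights, and the algorithm does not read them. It therefore suffices to fix one such graph $G$ and compare the expected cost on $G$ with the cost on $G$ of an arbitrary tree. Put $S=\sum_x\deg(x)^2$.

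Partition $\mathbb R^d\setminus\{0\}$ into $\chi=\chi(d)$ cones such that two vectors in one cone enclose an angle below $60^\circ$. If $y,y'$ lie in the same cone with apex $x$ and $|xy'|\le|xy|$, then $|yy'|<|xy|$.

In particular, the neighbors of $x$ in one cone form a clique. If $x$ lies in $\Delta(x)$ triangles, Cauchy–Schwarz gives $\deg(x)^2\le\chi(\deg(x)+2\Delta(x))$. By (4), every tree costs at least $S/(3\chi)$ on $G$.

Now fix $k$. Let $Y(x)$ be a set of $k$ nearest other points of $x$, and let $a(x)$ be their average degree in $G$. By Turán's theorem, $Y(x)$ contains an independent set of size at least $k/(1+a(x))$. Its points are more than $r$ apart, so by volume it has at most $(1+2R_k(x)/r)^d$ points. It follows that

$$\min\{1,r/R_k(x)\}\le3k^{-1/d}(1+a(x)).\tag{5}$$

Each point $z$ belongs to at most $\chi k$ sets $Y(x)$, by Stone's cone argument [Sto77]. Indeed, among the points $x$ with $z\in Y(x)$ in one cone at $z$, take the one farthest from $z$. All the others are strictly closer to it than $z$ is, so there are at most $k-1$ others. Consequently

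$$\sum_xa(x)^2\le\frac1k\sum_x\sum_{z\in Y(x)}\deg(z)^2\le\chi S.$$

By (5) and Cauchy–Schwarz,

$$\sum_x\deg(x)\,k\min\{1,r/R_k(x)\}\le3(1+\sqrt\chi)\,k^{1-1/d}S.$$

The sum over $k$ is geometric because $d\ge2$. By Lemma 8, the expected cost on $G$ is $O(n^{1-1/d}S)$. □

For kernels that decay slowly there is a second bound, which does not depend on the dimension.

**Theorem 10.** *Let $c,s>0$, and suppose $f(\tau r)\ge c\,\tau^{-s}f(r)$ for all $\tau\ge1$ and $r>0$. Then Lifted Cut has expected cost $O(B)\cdot\mathrm{OPT}(V)$, where*

$$B=\begin{cases}1&\text{if }s<2,\\ \log n&\text{if }s=2,\\ n^{1-2/s}&\text{if }s>2.\end{cases}$$

*The constant depends only on $c$ and $s$.*

*Proof.* The assumption persists when $s$ increases, so let $s\ge1$. For a point $x$ write $R_j=R_j(x)$, $f_j=f(R_j)$ and $L(x)=\sum_jjf_j$.

For $i<j$, the point $x$ and its $i$-th and $j$-th nearest points form a triple of diameter at most $2R_j$. All its weights are at least $c\,2^{-s}f_j$. Every triple arises three times in this way. So (4) gives

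$$\sum_xL(x)=O(\mathrm{OPT}(V)).$$

By Lemma 8 it remains to show, for every $x$, that

$$\sum_k\sum_jkf_j\min\{1,R_j/R_k\}=O(B\,L(x)).$$

The terms with $k\le j$ sum to at most $2L(x)$. For $j<k$ put $\theta=(j/k)^{2/s}$. If $R_j/R_k\le\theta$, then $f_jR_j/R_k\le\theta f_j$. Otherwise the assumption on $f$ gives

$$f_jR_j/R_k\le(R_k/R_j)^{s-1}f_k/c\le\theta^{1-s}f_k/c.$$

With $\gamma=1-2/s$, both cases yield

$$kf_j\frac{R_j}{R_k}\le jf_j\Big(\frac kj\Big)^\gamma+\frac{k^2f_k}c\cdot\frac1j\Big(\frac kj\Big)^\gamma .$$

Summing the first term over the powers of two $k>j$ gives $O(B)\,jf_j$. Summing the second over $j<k$ gives $O(B)\,k^2f_k$. Finally, $k^2f_k\le4\sum_{k/2<j\le k}jf_j$, so $\sum_kk^2f_k\le4L(x)$. □

### 4.2 Optimal laminar solutions

**Corollary 11.** *For every fixed $d\ge2$, the price $P_{d,f}(n)$ satisfies the bounds in Table 1.*

*Proof.* Since Lifted Cut returns a laminar HC, its expected cost is at least $\mathrm{LAM}(V)$. A kernel of order $s$ satisfies the assumption of Theorem 10, because $(1+r)/(1+\tau r)\ge1/\tau$. So Theorems 9 and 10 give the upper bounds. The price is always at least 1, and the other lower bounds follow from Theorem 6. For the Gaussian kernel, apply it with $s=2d+1$. □

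Thus for the Gaussian kernel, and for every order $s\notin\{2,2d\}$, even computing the best laminar HC exactly would improve on the worst-case ratio of Lifted Cut by at most a constant factor. The precise logarithmic factors at $s=2$ and $s=2d$ remain open.
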